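# Parking lots and the worst-case trade-off between max-min fairness and throughput in undirected networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Danna, Mandal and Singh proposed to maximize throughput while guaranteeing each commodity a fraction $q$ of its max-min fair rate. They asked which topologies and demand patterns make fairness cheap. We answer this question in the worst case over capacities and demands, for undirected networks with splittable routing over all paths. The answer depends on one combinatorial parameter $\pi$ of the graph and its source-destination pairs: the size of the largest "parking lot", in which one pair crosses $\pi$ links that are each shared with a different local pair. For every $q<1$, the worst-case throughput loss, in units of the max-min fair throughput, lies between $q(\pi-1)$ and $4(\pi-1)\ln\frac1{1-q}$. Exact max-min fairness never loses throughput if and only if $\pi=1$, which is also exactly when the feasible allocations always form a polymatroid. For trees, and for all-pairs traffic among any set of terminals, the worst-case loss equals $q(\pi-1)$ for all $q\le1$. A weaker, multiplicative bound holds for full-duplex links with symmetric capacities. Whether $\pi$ bounds the loss at $q=1$ in every topology remains open.**

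## I. Introduction

An operator who shares bandwidth fairly usually carries less traffic than the network could carry. The hybrid algorithm of Danna, Mandal and Singh [1] puts this loss under the control of one parameter. It computes the max-min fair allocation, then maximizes throughput subject to every commodity keeping a fraction $q$ of its fair rate. In the experiments of [1], full fairness cost 0.27% of the throughput on one backbone and 7.7% on another, and neither hop counts nor link utilization accounted for the difference. That paper ends by asking which characteristics of the topology or of the demands keep the cost small.

This paper studies the worst-case form of the question. We fix an undirected graph and the pairs of nodes that may communicate. Capacities and demands are arbitrary, several commodities may share a pair, and traffic may be split over all paths.

One cause of loss is classical [2], [3]. In a *parking lot*, a long flow crosses $k$ links and competes on each with a different short flow, so one unit of long flow displaces $k$ units of short flow. In a mesh with free routing, the effect of protecting a commodity spreads through chains of rerouted flows, and it is not clear that this local pattern explains the loss. We show that for every fixed $q<1$ it does, up to a constant factor.

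Earlier results are of three kinds. First, general bounds on the price of fairness [4], [5] hold for all convex feasible sets. They depend on the number of users and on their largest attainable utilities, and they do not use the topology. Second, the effect of topology has been studied for fixed routes, both in general networks [3] and in ring lattices [6]. Third, with free routing the loss is known to vanish when there is a single source (Megiddo [7]) or when an undirected network has two pairs (a consequence of Hu's theorem [8]). Forbidden substructures have been used to characterize other properties of networks, such as immunity to Braess's paradox [9] and sufficiency of the cut condition [10]. We know of no earlier characterization of this kind for the cost of fairness.

Let $\pi$ be the size of the largest parking lot that the topology contains. Let $L(q)$ be the worst-case throughput loss of the hybrid algorithm, divided by the max-min fair throughput. We prove the following.

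- Max-min fairness is throughput-optimal for all capacities and demands if and only if $\pi=1$. These are also exactly the topologies whose feasible allocations always form a polymatroid. In undirected networks this contains the cases of [7] and [8].
- For every topology and every $q<1$,
$$q(\pi-1)\;\le\;L(q)\;\le\;4(\pi-1)\ln\frac1{1-q}.$$
Neither bound involves the size of the network, the number of commodities or the number of hops. For $q\le0.9$ they are within a factor of 11.
- If the graph is a tree, or if all pairs among some set of terminals may communicate, then $L(q)=q(\pi-1)$ for all $q\le 1$. If $\tau$ nodes touch all pairs, exact max-min fairness loses at most a factor $2\tau-1$, and this is tight.
- For full-duplex links with the same capacity in both directions and arbitrary directed traffic, the worst-case factor lost at $q=1-\varepsilon\ge\frac12$ is $\min(\pi,1/\varepsilon)$, up to a factor $O(\log^2(1/\varepsilon))$.

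Section II defines the model and proves the lower bound. Section III treats the case $\pi=1$. Section IV proves the general upper bound. Section V covers exact fairness and full-duplex links, and Section VI lists what remains open.

## II. The hybrid linear program and the parking-lot number

### A. Model

A *topology* $(G,H)$ consists of a connected undirected graph $G=(V,E)$ and a nonempty set $H$ of unordered pairs of distinct nodes. An *$H$-path* is a simple path of $G$ whose ends form a pair of $H$.

An *instance* consists of link capacities $c_e\ge0$ and a finite set $C$ of commodities. Commodity $d$ has a pair in $H$ and a finite demand $D_d>0$. A *routing* assigns flows $f_P\ge0$ to the simple paths of each commodity, with total flow at most $c_e$ on each link $e$. Its *allocation* $X$ lists the total flow of each commodity. Let $F$ be the set of allocations $X\le D$ that have a routing, and write $|X|=\sum_dX_d$.

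For $x\in F$ and $q\in[0,1]$, define
$$T_x(q)=\max\{|X| : X\in F,\ X\ge qx\}. \tag{1}$$
As the value of a linear program with a parametric right-hand side, $T_x$ is continuous, concave and piecewise linear. It starts at the optimal throughput $T_x(0)=T_{opt}$ and never falls below $|x|$.

The hybrid algorithm solves (1) with $x=X^{MMF}$, the max-min fair (leximin) allocation. For this choice we write $T(q)$. Since $X^{MMF}$ is Pareto optimal, $T(1)$ is the max-min fair throughput $T_{MMF}$. The worst-case loss of the topology is
$$L(q)=\sup\frac{T_{opt}-T(q)}{T_{MMF}},$$
taken over all its instances with $T_{MMF}>0$.

### B. Parking lots

A *parking lot of size $k$* consists of a tree $Y\subseteq G$, distinct links $e_1,\dots,e_k$ of $Y$, and pairs $h_0,\dots,h_k\in H$ with ends in $Y$, such that:

- the path of $h_0$ in $Y$ contains all of $e_1,\dots,e_k$;
- for $i\ge1$, the path of $h_i$ in $Y$ contains $e_i$ and no other $e_j$.

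The *parking-lot number* $\pi=\pi(G,H)$ is the largest such $k$. Taking $h_0=h_1$ shows that $\pi\ge1$.

This number can be small even when paths are long and there are many disjoint pairs. Take a planar grid and let $H$ pair the two ends of each row. In a parking lot, removing $e_i$ splits $Y$ into two connected sets. By planarity, the pairs among $h_0,\dots,h_k$ that these sets separate are consecutive in row order. They are exactly $h_0$ and $h_i$, and $h_0$ has at most two neighbors in that order. So $\pi\le2$ for grids of any size.

**Theorem 1:** $L(q)\ge q(\pi-1)$ for all $q\in[0,1]$.

*Proof:* Take a parking lot of size $k=\pi$. Give capacity 1 to each $e_i$, capacity $k$ to the other links of $Y$, and capacity 0 to all remaining links. Put $N$ commodities on $h_0$ and one on each of $h_1,\dots,h_k$, all with demand 1.

If $a$ is the total allocation of the first $N$ commodities, the capacity constraints reduce to $a+X_i\le1$ for $i=1,\dots,k$. The max-min fair allocation gives $1/(N+1)$ to every commodity. Therefore
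$$T_{opt}=k,\qquad T_{MMF}=\frac{N+k}{N+1},\qquad T(q)=k-(k-1)\frac{qN}{N+1}. \tag{2}$$
Let $N\to\infty$. ∎

### C. Link prices

We use linear programming duality in the following standard form. Given link lengths $\ell\ge0$, let $\delta_d$ be the distance between the ends of commodity $d$. Write $z_+=\max(z,0)$.

**Lemma 1:** For every $x\in F$ and $q\in[0,1]$, there are lengths $\ell\ge0$ such that:

(a) every optimal routing for (1) uses only shortest paths and saturates every link of positive length;

(b) every optimal allocation has $X_d=qx_d$ if $\delta_d>1$, and $X_d=D_d$ if $\delta_d<1$;

(c) if $0<q<1$ and $T_x$ is differentiable at $q$, then $-T_x'(q)=\sum_dx_d(\delta_d-1)_+$.

*Proof:* Let $f$ route an allocation $X$ with $q'x\le X\le D$. For any $\ell\ge0$ we have $c\cdot\ell\ge\sum_Pf_P\,\ell(P)\ge\sum_d\delta_dX_d$. Hence
$$|X|\le c\cdot\ell+\sum_d(1-\delta_d)X_d\le c\cdot\ell+\sum_dD_d(1-\delta_d)_+-q'\sum_dx_d(\delta_d-1)_+ .$$
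The last expression is the Lagrangian dual function for the capacity constraints. By strong duality, some $\ell$ makes it equal to $T_x(q)$ at $q'=q$. Every inequality above is then tight for every optimal routing, which gives (a) and (b). The same expression is an affine function of $q'$ that bounds $T_x$ from above and touches it at $q$, which gives (c). ∎

## III. Topologies in which fairness is free

Let $G+H$ be the multigraph obtained by adding each pair of $H$ to $G$ as a *demand edge*. A *polymatroid* is a set of the form $\{X\ge0:\sum_{d\in B}X_d\le\rho(B)\ \forall B\subseteq C\}$, where $\rho$ is monotone and submodular and $\rho(\emptyset)=0$. All maximal points of a polymatroid have the same sum, and adding upper bounds $X\le D$ gives another polymatroid [11, Ch. 44].

We need one deep result. In a multigraph with some edges marked, call a cycle *odd* if it has an odd number of marked edges. Consider five node-disjoint trees and ten further edges, one joining each two trees. Every cycle of $K_5$ then lifts to a unique cycle through the corresponding joining edges and trees. This structure is an *odd-$K_5$ minor* if the odd lifts are exactly those of the cycles of odd length.

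**Guenin's theorem [12]:** If there is no odd-$K_5$ minor, then the polyhedron $\{z\ge0:\sum_{e\in O}z_e\ge1\text{ for every odd cycle }O\}$ has integral vertices.

The way we pass from this theorem to multi-commodity flows is standard [13], [11, Ch. 75].

**Theorem 2:** The following are equivalent for a topology $(G,H)$.

(i) $\pi=1$.

(ii) $V$ cannot be partitioned into three sets, each connected in $G$, such that every two of them are joined by a pair of $H$.

(iii) The number of demand edges on every cycle of $G+H$ is one or is even.

(iv) In every instance, $F$ is a polymatroid.

(v) In every instance, $T_{MMF}=T_{opt}$.

*Proof:* (iv) implies (v) because $X^{MMF}$ is a maximal point of $F$. (v) implies (i) by Theorem 1.

*(i) implies (ii).* Suppose such a partition exists. Since $G$ is connected, one of the three sets has a link to each of the other two. These two links and spanning trees of the three sets form a parking lot of size 2.

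*(ii) implies (iii).* For a partition of $V$ into connected parts, let its *demand quotient* be the graph in which two distinct parts are adjacent when a pair of $H$ joins them.

Suppose a cycle has an odd number $m\ge3$ of demand edges. Removing them leaves $m$ disjoint paths of $G$, some possibly single nodes. Extend these paths to a partition of $V$ into $m$ connected parts. Its demand quotient is not bipartite. Among all partitions into connected parts with a non-bipartite demand quotient, choose one with the fewest parts.

Any two parts joined by a link are also joined by a pair, since otherwise merging them would keep the quotient non-bipartite. Take a spanning tree on the parts, made of links of $G$. A tree is bipartite, so some pair of $H$ joins two parts that are not adjacent in this tree. Delete the first two edges of the tree path between them. The three resulting components violate (ii).

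*(iii) implies (iv).* Fix an instance and use one demand edge per commodity. Parallel copies do not affect (iii). Mark the demand edges, so that every odd cycle has exactly one of them. For $U\subseteq V$, let $\partial U$ be the set of links with exactly one end in $U$. Say that $U$ *separates* a commodity if it contains exactly one of its ends.

*Step 1: there is no odd-$K_5$ minor.* Suppose there is one. The graph $K_5$ has 10 triangles and 12 five-cycles, and each of their lifts has exactly one demand edge. Each edge of $K_5$ lies in 3 triangles and 6 five-cycles. Each two adjacent edges of $K_5$ lie together in 1 triangle and 2 five-cycles. Whether a lift uses a given tree edge depends only on which two joining edges it uses at that tree. So every joining edge and every tree edge lies in twice as many lifted five-cycles as lifted triangles. Summing over the demand edges gives $12=2\cdot10$, a contradiction.

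*Step 2: cuts decide feasibility.* Let $X\ge0$ satisfy the cut condition: for every $U$, the commodities separated by $U$ have total allocation at most $c(\partial U)$. Give weight $c_e$ to each link and weight $X_d$ to each demand edge.

Let $Z$ be an edge set that meets every odd cycle. The graph without $Z$ has no odd cycle, so there is a set $U$ that separates all its demand edges and none of its links. Thus $Z$ contains $\partial U$ and every demand edge not separated by $U$. By the cut condition, $Z$ has weight at least $|X|$.

By Guenin's theorem and duality, odd cycles can be packed fractionally within these weights, with total value at least $|X|$. Each odd cycle is one demand edge together with a path of its commodity. The packing must therefore use every demand edge fully, and it is a routing of $X$.

*Step 3: cuts are submodular.* Let $S\subseteq E$, and let $B$ be a set of commodities that are all disconnected in $G-S$. The demand quotient on the components of $G-S$ is bipartite, because a cycle of odd length in it would lift to a cycle violating (iii). One color class gives a set $U$ with $\partial U\subseteq S$ that separates all of $B$.

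Taking $S=E$ shows that
$$\rho(B)=\min\{c(\partial U):U\text{ separates every commodity of }B\}$$
is well defined. It is monotone, and $\rho(\emptyset)=0$.

Let $U_1$ and $U_2$ attain $\rho(B_1)$ and $\rho(B_2)$. Taking $S=\partial U_1\cup\partial U_2$ gives a set $U$ with $\partial U\subseteq S$ that separates $B_1\cup B_2$. The symmetric difference $U'=U\triangle U_1\triangle U_2$ separates $B_1\cap B_2$, and $\partial U'=\partial U\triangle\partial U_1\triangle\partial U_2$. A link in neither of $\partial U_1,\partial U_2$ is in neither of $\partial U,\partial U'$. A link in exactly one of the former is in exactly one of the latter. Hence
$$\rho(B_1\cup B_2)+\rho(B_1\cap B_2)\le c(\partial U)+c(\partial U')\le\rho(B_1)+\rho(B_2).$$

The cut condition is necessary for routability, it is sufficient by Step 2, and it says precisely that $\sum_{d\in B}X_d\le\rho(B)$ for all $B$. So $F$ is a polymatroid. ∎

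Condition (ii) holds when all pairs share a node and when there are at most two pairs. It also holds in other cases. Take two data centers that communicate with each other, and any number of sites that are linked to both centers and to nothing else. If each site communicates with only one center, then no cycle of $G+H$ has three demand edges, so fairness is free.

By Theorem 1, every topology that fails these conditions has instances in which $T_{MMF}/T_{opt}$ is arbitrarily close to $1/2$ or smaller.

## IV. The trade-off in an arbitrary topology

We bound the slope of $T_x$ at every $q$. Under the lengths of Lemma 1, the commodities that receive more than their guarantee use paths of length at most 1. The key fact is that making all such paths free shortens the distance of any pair by at most $2\pi$.

### A. Two lemmas on shortest paths

For use in Section V-B, the two directions of a link may have different nonnegative lengths in this subsection. Let $w(e)$ be the larger of the two, so that $w=\ell$ in the undirected case. For $r>0$, let
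$$E_r=\{e\in E: e\text{ lies on an }H\text{-path }Q\text{ with }w(Q)\le r\}.$$
For a directed path $P$, the quantities $\ell(P\cap E_r)$ and $\ell(P\setminus E_r)$ are measured in the direction of $P$.

**Lemma 2:** If $\{s,t\}\in H$ and $P$ is a shortest simple path from $s$ to $t$, then $\ell(P\cap E_r)\le2\pi r$.

*Proof:* Let $\varphi(v)$ be the distance from $s$ to $v$. It is nondecreasing along $P$, and it changes by at most $w(e)$ across any link $e$.

For each link $e\in P\cap E_r$, choose an $H$-path $Q_e$ through $e$ with $w(Q_e)\le r$. Let $I_e$ be the smallest closed interval containing the values of $\varphi$ on $Q_e$. It has length at most $r$. It contains the interval between the values of $\varphi$ at the ends of $e$, and these last intervals have disjoint interiors. So the union of the $I_e$ has measure at least $\ell(P\cap E_r)$.

Take a minimal subfamily with the same union, ordered by left endpoint. It has at least $\ell(P\cap E_r)/r$ members. The first, third, fifth, … members are pairwise disjoint, since otherwise an interval between two of them would be redundant. We obtain $H$-paths $Q_1,\dots,Q_k$ with disjoint intervals, where $k\ge\ell(P\cap E_r)/(2r)$. In particular, these paths are node-disjoint.

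Walking along $Q_i$, let $a_i$ and $b_i$ be the first and last nodes that lie on $P$. They are distinct because $Q_i$ shares a link with $P$. On the segment of $P$ between $a_i$ and $b_i$, the value of $\varphi$ stays in the interval of $Q_i$. So these $k$ segments are disjoint.

Add to $P$ the part of each $Q_i$ before $a_i$ and the part after $b_i$. The result is a tree. With one link from each segment, the pair $\{s,t\}$ and the pairs of the $Q_i$, it is a parking lot of size $k$. Hence $k\le\pi$. ∎

**Lemma 3:** Let $\{s,t\}\in H$ and let $\delta$ be the distance from $s$ to $t$. Then every path $P$ from $s$ to $t$ satisfies $\ell(P\setminus E_r)\ge\delta-2\pi r$.

*Proof:* For $0<\eta<1$, let $\ell^\eta$ be obtained by multiplying both lengths of every link of $E_r$ by $\eta$. An $H$-path with $w(Q)\le r$ lies entirely in $E_r$, so its new weight is at most $\eta r$.

Let $P^\eta$ be a shortest simple path from $s$ to $t$ under $\ell^\eta$. Lemma 2, applied to $\ell^\eta$ with threshold $\eta r$, gives $\eta\,\ell(P^\eta\cap E_r)\le2\pi\eta r$. Therefore
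$$\delta\le\ell(P^\eta)\le\ell^\eta(P^\eta)+2\pi r\le\ell^\eta(P)+2\pi r .$$
Let $\eta\to0$. ∎

### B. The slope of the trade-off curve

**Theorem 3:** In every instance, for every $x\in F$ and every $q\in[0,1)$,
$$T_{opt}-T_x(q)\le2\pi\,|x|\,\ln\frac1{1-q}.$$

*Proof:* Fix $q\in(0,1)$ at which $T_x$ is differentiable, and take the lengths of Lemma 1. Call a commodity *long* if $\delta_d>1$ and *short* otherwise. Let
$$\Lambda=\sum_{d\text{ long}}x_d\,\delta_d .$$
We bound $\sum_{e\notin E_1}c_e\ell_e$ from both sides.

Let $g$ be an optimal routing for (1). It saturates every link of positive length. Its short commodities use paths of length at most 1, which lie in $E_1$. Each long commodity sends exactly $qx_d$ on paths of length $\delta_d$. So
$$\sum_{e\notin E_1}c_e\ell_e=\sum_Pg_P\,\ell(P\setminus E_1)\le q\Lambda. \tag{3}$$

Let $f$ be any routing of $x$. Applying Lemma 3 to the paths of its long commodities gives
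$$\sum_{e\notin E_1}c_e\ell_e\ge\sum_Pf_P\,\ell(P\setminus E_1)\ge\Lambda-2\pi|x|. \tag{4}$$

Together, (3) and (4) give $(1-q)\Lambda\le2\pi|x|$. By Lemma 1(c),
$$-T_x'(q)\le\Lambda\le\frac{2\pi|x|}{1-q}.$$
This holds for all but finitely many $q$, and integration completes the proof. ∎

**Corollary 1:** For every topology and every $q\in[0,1)$,
$$q(\pi-1)\le L(q)\le4(\pi-1)\ln\frac1{1-q}.$$

*Proof:* The lower bound is Theorem 1. If $\pi=1$, then $L(q)=0$ by Theorem 2. If $\pi\ge2$, then $2\pi\le4(\pi-1)$, and we apply Theorem 3 to $x=X^{MMF}$. ∎

Theorem 3 assumes only that $x$ is feasible. It therefore also covers the importance weights and utility functions of [1], and any other fairness criterion.

Knowledge of the capacities can improve the bound. A link whose capacity is at least the total demand can be contracted without changing $F$. Commodities whose ends are merged receive their full demand and can be set aside. So it is enough to compute $\pi$ after contracting all such links.

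## V. Exact fairness and full-duplex links

### A. Exact max-min fairness

The bound of Theorem 3 diverges as $q\to1$. In three cases, a different argument gives sharp bounds at $q=1$. Two of them use lengths concentrated on balls around terminals, a familiar device in the study of multicuts [14].

**Theorem 4:**

(a) Suppose that $G$ is a tree, or that $H$ consists of all pairs from some set of terminals. Then $T_{opt}\le\pi\,T_{MMF}$ in every instance, and $L(q)=q(\pi-1)$ for all $q\in[0,1]$.

(b) If some set of $\tau$ nodes contains an end of every pair, then $T_{opt}\le(2\tau-1)\,T_{MMF}$ in every instance. For every $\tau$, this constant is best possible.

*Proof:* Take the lengths $\ell$ of Lemma 1 for $x=X^{MMF}$ and $q=1$. Any routing $f$ of $x$ is optimal for (1). Commodities with $\delta_d=0$ receive their full demand. If all commodities are of this kind, then $T_{MMF}=T_{opt}$, so assume otherwise.

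Suppose we have $\kappa\ge1$ and new lengths $\ell'\ge0$ such that:

1. $\ell'_e=0$ whenever $\ell_e=0$;
2. every path of a commodity with $\delta_d>0$ has $\ell'$-length at least 1;
3. every $\ell$-shortest path of such a commodity has $\ell'$-length at most $\kappa$.

Then Lemma 1(a) shows that every $X\in F$ satisfies
$$\sum_{\delta_d>0}X_d\le c\cdot\ell'=\sum_Pf_P\,\ell'(P)\le\kappa\sum_{\delta_d>0}x_d .$$
Also $X_d\le D_d=x_d$ when $\delta_d=0$. Hence $T_{opt}\le\kappa\,T_{MMF}$. It remains to construct $\ell'$.

*Trees.* Take a minimal set $S$ of links of positive length that meets the path of every commodity with $\delta_d>0$. Let $\ell'$ be its indicator. By minimality, each link of $S$ lies on a commodity path that contains no other link of $S$. A commodity path with $k$ links of $S$ thus yields a parking lot of size $k$. So $\kappa=\pi$ works.

*Balls.* For a node $a$ and a radius $r_a>0$, let
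$$B_a=\{v:\operatorname{dist}(a,v)<r_a\},\qquad\psi_a(v)=\min\{1,\operatorname{dist}(a,v)/r_a\}.$$
Consider the total variation of $\psi_a$ along a shortest path $P$. It is 0 if $P$ misses $B_a$. It is at most 1 if an end of $P$ is at distance 0 from $a$, because $\psi_a$ is then monotone along $P$. It is at most 2 in all cases. To see this, let $u$ and $v$ be the first and last nodes of $P$ in $B_a$. The variation is at most
$$(1-\psi_a(u))+\frac{\operatorname{dist}(u,v)}{r_a}+(1-\psi_a(v))\le2,$$
by the triangle inequality through $a$.

*All pairs among terminals.* Choose a maximal set $Z$ of terminals at pairwise positive distances. For $a\in Z$, let $r_a$ be half the distance to the nearest other member of $Z$. The balls $B_a$ are disjoint. Put
$$\ell'(uv)=\tfrac12\sum_{a\in Z}|\psi_a(u)-\psi_a(v)|.$$
Property 1 is clear. The ends of a commodity with $\delta_d>0$ are at distance 0 from two different members of $Z$. Each of the two contributes at least $1/2$ to every path of the commodity, which gives property 2.

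If a shortest path $P$ of this commodity meets $m$ balls, then $\ell'(P)\le\frac12(1+1+2(m-2))=m-1$. Join the center of each of these balls to $P$ by a path inside its ball, stopping at the first node of $P$. This gives a tree in which $m$ terminals are attached at distinct nodes of $P$. The pairs of consecutive terminals, together with the pair formed by the first and the last, make a parking lot of size $m-1$. So $\kappa=\pi$ works.

In both cases of (a), concavity gives
$$T_{opt}-T(q)\le q\,(T_{opt}-T_{MMF})\le q(\pi-1)\,T_{MMF},$$
which matches Theorem 1.

*Part (b).* Let $Z$ be the given set of $\tau$ nodes, and let every $r_a$ be the smallest positive $\delta_d$. Put $\ell'(uv)=\sum_{a\in Z}|\psi_a(u)-\psi_a(v)|$. A commodity with $\delta_d>0$ has an end in $Z$. That end contributes at least 1 to each of its paths and at most 1 to each of its shortest paths. Every other member of $Z$ contributes at most 2 to a shortest path. So $\kappa=2\tau-1$ works.

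For tightness, let $G$ be a path with $2\tau-1$ links, and let $H$ contain the ends of each link and the ends of the path. Alternate nodes form a set of size $\tau$ that touches every pair, and (2) applies with $k=2\tau-1$. ∎

When every two nodes may communicate, $\pi$ is the length of a longest path in $G$. Part (b) shows that traffic anchored at a few sites behaves much better, however long its paths are.

### B. Full-duplex links

Some symmetry of the links is needed for bounds of this kind. Take a directed path that contains $k$ node-disjoint arcs of capacity 1. Add a source with an arc to the tail of each of them, and a sink with an arc from the head of each. Give all other arcs, and all demands, large values. Put $N$ commodities between the ends of the path and one between the new source and sink. There are only two pairs, yet $T_{opt}=k$ while $T_{MMF}\to1$ as $N\to\infty$.

In a *duplex instance* of $(G,H)$, each link $e$ consists of two opposite arcs, each of capacity $c_e$. A commodity may go in either direction between the nodes of its pair, and the traffic need not be symmetric. We define $F$ and $T_x$ as before. Lemma 1 holds with arcs in place of links, with the same proof.

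**Theorem 5:** Let $0<\varepsilon\le1/2$. In every duplex instance and for every $x\in F$,
$$T_{opt}\le\min\Big\{\frac1\varepsilon,\ 84\,\pi\log_2^2\frac1\varepsilon\Big\}\,T_x(1-\varepsilon).$$
For every topology, the supremum of $T_{opt}/T(1-\varepsilon)$ over its duplex instances is at least $\frac12\min\{\pi,1/\varepsilon\}$.

*Proof:* For the lower bound, use the instance of Theorem 1, with the commodities oriented so that they cross each $e_i$ in the same direction. By (2), the ratio tends to $\pi/(1+(\pi-1)\varepsilon)$, which is at least $\frac12\min\{\pi,1/\varepsilon\}$.

For the upper bound, let $M=T_x(1-\varepsilon)$ and $\lambda=\log_2(1/\varepsilon)\ge1$. We have $|x|\le M$, and concavity gives $T_{opt}\le M/\varepsilon$.

Fix $q\in(0,1-\varepsilon)$ at which $T_x$ is differentiable. Define $\ell$, $g$, $\Lambda$ and the long and short commodities as in Theorem 3. A path $Q$ that $g$ uses for a short commodity has $\ell(Q)\le1$, but $w(Q)$ may now be large. Let $m(r)$ be the total flow of $g$ on such paths with $w(Q)>r$. For $S\subseteq E$, let $W(S)$ be the sum of capacity times length over both arcs of all links in $S$.

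The argument for (3) gives $W(E\setminus E_r)\le q\Lambda+m(r)$. The argument for (4) gives $W(E\setminus E_r)\ge\Lambda-2\pi rM$. So
$$(1-q)\Lambda\le2\pi rM+m(r). \tag{5}$$

To bound $m(r)$, note that a link carries at most $2c_e$ in its two directions together, and $c_ew(e)\le W(\{e\})$. Hence any collection of paths of $g$ that lie inside $S$ satisfies
$$\sum_Qg_Q\,w(Q)\le2W(S). \tag{6}$$

First take $S=E$. Feasibility of $x$ and Lemma 1 give $\Lambda\le W(E)\le q\Lambda+T_{opt}$. It follows that $W(E)\le T_{opt}/(1-q)\le M/\varepsilon^2$. By (6), for every $R>0$,
$$m(R)\le\frac{2M}{\varepsilon^2R}. \tag{7}$$

Next take $S=E_{2R}$. By saturation, $W(E_{2R})=\sum_Pg_P\,\ell(P\cap E_{2R})$. The short commodities contribute at most $T_{opt}$. The long commodities send at most $M$ in total, on shortest paths, so by Lemma 2 they contribute at most $4\pi RM$. Every $H$-path with $R<w(Q)\le2R$ lies in $E_{2R}$, so (6) gives
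$$m(R)-m(2R)\le\frac{2T_{opt}}R+8\pi M. \tag{8}$$

Set $r=8\lambda$ and $J=\lceil2\lambda\rceil\le3\lambda$. By (7), $m(2^Jr)\le M$. Summing (8) over $R=r,2r,\dots,2^{J-1}r$ gives
$$m(r)\le\frac{4T_{opt}}r+(8\pi J+1)M\le\frac{T_{opt}}{2\lambda}+25\pi\lambda M.$$
With (5) and Lemma 1(c), this yields
$$-(1-q)\,T_x'(q)\le\frac{T_{opt}}{2\lambda}+41\pi\lambda M.$$
Divide by $1-q$ and integrate from 0 to $1-\varepsilon$. Since $\ln(1/\varepsilon)\le\lambda$, we obtain $T_{opt}-M\le T_{opt}/2+41\pi\lambda^2M$. Hence $T_{opt}\le84\pi\lambda^2M$. ∎

## VI. Conclusion and Future Work

In undirected networks with splittable routing over all paths, the parking-lot number decides whether max-min fairness can ever cost throughput. For each fixed $q<1$, it also determines the worst-case loss of the hybrid algorithm up to a constant factor.

The main open point is the limit $q\to1$. We proved $L(1)=\pi-1$ when $\pi=1$, when the graph is a tree, and for all-pairs traffic among terminals. For other topologies we have not bounded $L(1)$ by any function of $\pi$. Is $L(1)=O(\pi)$ always, so that the logarithm in Corollary 1 can be removed?

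Two further questions concern the model. Our upper bounds allow all paths, and they do not cover the short precomputed path lists used in the experiments of [1]. Our lower bound chooses the capacities. Which parameter replaces $\pi$ when the capacities are fixed and only the demands vary?
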